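# THE COST OF CHOOSING THE PARAMETER OF AN EXACT AUXILIARY FUNCTION

Claude

*Autonomous unpublished manuscript*

An exact penalty parameter for a linear program with real data can be found by solving the program, or by bounding the nonzero minors of its matrix away from zero. A converse is proved for every auxiliary function that is minimized over the whole space and is continuous in the parameter and the data. If an arithmetic circuit with comparisons finds some exact parameter for all solvable programs, then, with polynomial loss, there is either a circuit that bounds all minors or a circuit that solves linear programs. In the latter case the constants of the circuit may depend on the precision of the data, but its size does not. No hardness assumption is needed for this. Under an unproved assumption on detecting a planted linear dependence, a polynomial-time choice of the parameter gives a randomized algorithm that solves linear programs in a polynomial expected number of arithmetic operations.

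## 1. Basic definitions

We study the linear program

$$f_*=\min_{x\in X}f(x),\qquad f(x)=\langle c,x\rangle,\qquad X=\{x\in\mathbb E^n\mid g(x)=Ax-b\le0\}\tag{1.1}$$

with real data $\pi=(A,b,c)$. After adding zero rows or columns we may take $A$ to be an $n\times n$ matrix, and we call $n$ the order of the program. Let $X_*$ be the solution set, and let $\Pi_n$ be the set of data for which $X_*\ne\emptyset$. The saddle points $[x_*,w_*]$ of the Lagrange function are the solutions of

$$Ax\le b,\qquad w\ge0,\qquad A^{\top}w+c=0,\qquad\langle c,x\rangle+\langle b,w\rangle\le0.\tag{1.2}$$

We abbreviate (1.2) to $Bv\le h$, a system of $4n+1$ inequalities in $2n$ unknowns.

**Definition 1.** *Let $\Omega$ be a subset of a Euclidean space. A function $R(x,y;\pi)$ on $\mathbb E^n\times\Omega\times\Pi_n$, with values in $[-\infty,+\infty]$, is an admissible auxiliary function of order $n$ if it is continuous in $(y,\pi)$ for each $x$. Its set of exact parameters is*

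$$Y(\pi)=\Big\{y\in\Omega\ \Big|\ \operatorname{Arg}\min_{x\in\mathbb E^n}R(x,y;\pi)=X_*\Big\}.$$

Exact auxiliary functions were introduced by Yevtushenko and Zhadan [1]. The basic example is the Eremin–Zangwill function [2, 3]

$$R_1(x,y;\pi)=y^{-1}f(x)+\|g_+(x)\|_1,\qquad y>0,$$

which is exact whenever $y>\|w_*\|_\infty$ for some saddle point. Every function $H(f(x),g(x),y)$ with continuous $H$ is admissible. This includes the additive, nonlinear and modified Lagrange constructions of [1] with exterior or mixed penalties, as well as non-Lipschitz penalties.

One aim stated in [1] is to make $Y$ large, so that a point of it is easy to find. Yet the sets obtained there are described through the unknown $w_*$ and $f_*$. We ask how much a better auxiliary function could help.

The known hardness results concern tight bounds or prescribed ones. Condition measures governed by the small minors of a matrix are NP-hard to approximate [4, 5], and it is coNP-complete to verify a given big-$M$ constant in bilevel programming [6]. Buchheim [7] pointed out that such results do not prevent one from finding *some* valid constant, and that Cramer's rule supplies one for integer data. Other procedures estimate condition measures by solving further optimization problems [8, 9]. The work closest to ours is that of Demmel, Diament and Malajovich [10]. Under technical assumptions, they showed that even a coarse error bound for a triangular system costs as much as testing whether a matrix product is zero. We know of no earlier result that bounds from below the cost of finding an arbitrary exact parameter for a single linear program.

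We count arithmetic operations on real numbers, as in Smale's ninth problem [11], which asks whether polynomially many operations suffice for linear programming. A *circuit* is a finite list of gates. Each gate is an input, a real constant, the sum, difference, product or quotient of two earlier gates, or the sign of an earlier gate. Division by zero returns zero. The *size* is the number of gates, including all inputs. A polynomial-time algorithm over the reals gives circuits of polynomial size [12].

**Definition 2.** *A selector for $R$ is a circuit that returns a point of $Y(\pi)$ for every $\pi\in\Pi_n$.*

A selector may overestimate the least exact parameter by any amount. For a matrix $Z$, let $Z_I$ be the submatrix formed by the rows with indices in $I$.

**Definition 3.** *A minor bound of order $n$ is a circuit that, for every real $2n\times n$ matrix $Z$, returns a number $\delta>0$ such that $|\det Z_I|\ge\delta$ whenever $|I|=n$ and $\det Z_I\ne0$.*

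If $Z$ is obtained by placing the unit matrix below $A$, its maximal minors include, up to sign, all minors of $A$. We first record the two standard ways of constructing a selector.

**Theorem 1.** *Suppose that a circuit of size $T$ either finds a saddle point for every $\pi\in\Pi_n$ or is a minor bound of order $n$. Then $R_1$ has a selector of size $T+O(n^2)$.*

**Proof.** In the first case take $y=1+\|w_*\|_2^2$. In the second, let $\alpha$ be one plus the sum of the squares of the entries of $A$ and $c$. Some multiplier $w_*$ is a vertex of $\{w\ge0\mid A^\top w=-c\}$, so Cramer's rule gives $\|w_*\|_\infty\le n!\,\alpha^n/\delta$. Take $y=1+n!\,\alpha^n/\delta$. □

Our main result, Theorem 2, is a converse for all admissible functions. It is unconditional, but the circuits it gives for solving (1.1) may have constants that depend on the precision of the data. Theorem 3 assumes a hardness condition and gives a single randomized algorithm for all real data.

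Both proofs use programs in which each constraint is switched on or off by the answer to another linear program. A selector that cannot find these answers has to allow for every subset of the constraints.

We shall need a normal form for circuits. At the cost of a constant factor in size, each gate can be represented by a numerator and a nonzero denominator, both computed without division. For example, the quotient of $a/b$ and $a'/b'$ is represented by $\theta ab'$ and $ba'+1-\theta$, where $\theta=(\operatorname{sgn}a')^2$. In this *division-free form*, every output is the ratio of two gates, the second of which never vanishes.

For a division-free circuit of size $s$, the *pattern* of an input is the vector $\sigma\in\{-1,0,1\}^s$ of the signs of all gates. Given a pattern $\sigma$ that occurs, replace every sign gate by its value in $\sigma$. Gate $j$ then becomes a polynomial $Q_{\sigma,j}$ in the inputs, of degree at most $2^s$. By induction on $j$, an input $a$ has pattern $\sigma$ if and only if

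$$\operatorname{sgn}Q_{\sigma,j}(a)=\sigma_j,\qquad j=1,\dots,s,\tag{1.3}$$

and in that case the gates take the values $Q_{\sigma,j}(a)$.

## 2. Problems with switched constraints

A *switch* of order $l$ is a real $l\times l$ matrix $S$. It is *open* if the system $S\xi\le0$ has a solution with first coordinate $\xi^1>0$, and *closed* otherwise. A system $Bv\le h$ is consistent exactly when the homogeneous system $Bv-\xi^1h\le0$, padded with zeros, is an open switch.

Let $Z$ be an $m\times d$ matrix with rows $z_i$, and let $\mathbf S=(S_1,\dots,S_m)$ be switches of order $l$. For $j=1,\dots,d$, form the following program in $x\in\mathbb E^d$ and $\xi_1,\dots,\xi_m\in\mathbb E^l$:

$$\begin{gathered}\text{minimize } x^j\quad\text{subject to}\quad x^j\ge-1,\\ -\xi_i^1\le\langle z_i,x\rangle\le\xi_i^1,\qquad S_i\xi_i\le0,\qquad i=1,\dots,m.\end{gathered}\tag{2.1}$$

We pad it to any order $N\ge\max(d+ml,\ 1+2m+ml)$. The origin is feasible and the objective is bounded below, so the program is always solvable.

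Let $I=I(\mathbf S)$ be the set of indices of the closed switches. If $i\in I$, the constraints force $\langle z_i,x\rangle=0$. If $i\notin I$, then $\xi_i^1$ can be arbitrarily large, and row $i$ does not restrict $x$. The feasible vectors $x$ are therefore those with $Z_Ix=0$ and $x^j\ge-1$. When $|I|=d$, it follows that

$$\text{the origin solves (2.1) for all }j=1,\dots,d\quad\Longleftrightarrow\quad\det Z_I\ne0.\tag{2.2}$$

Suppose that an admissible function $R$ of order $N$ has a selector of size $T$. Let $G$ be the division-free circuit with inputs $(Z,\mathbf S)$ that applies this selector to all $d$ programs (2.1). Its size is $s_0=O(dT)$. Patterns in this section refer to $G$.

**Lemma 1.** *Fix $\mathbf S$ with $|I|=d$. Suppose that $Z_\nu\to Z$, that all the $Z_\nu$ have the same pattern as $Z$, and that $\det(Z_\nu)_I\ne0$ for all $\nu$. Then $\det Z_I\ne0$.*

**Proof.** Fix $j$. Let $\pi_\nu,\pi$ be the data of (2.1) for $Z_\nu,Z$, and let $y_\nu,y\in\Omega$ be the selected parameters. Clearly $\pi_\nu\to\pi$. Since the patterns agree, $y_\nu$ and $y$ are given by the same ratios of polynomials, whose denominators do not vanish at $Z$. Hence $y_\nu\to y$.

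By (2.2) and exactness,

$$R(0,y_\nu;\pi_\nu)\le R(\bar x,y_\nu;\pi_\nu)\qquad\forall\bar x\in\mathbb E^N.$$

Passing to the limit, we see that the origin minimizes $R(\cdot,y;\pi)$. As $y\in Y(\pi)$, the origin solves the program $\pi$. This holds for every $j$, so (2.2) gives $\det Z_I\ne0$. □

This is the only place where properties of $R$ are used. We next turn Lemma 1 into an inequality of Łojasiewicz type. Let $\omega_1,\dots,\omega_{s_0}$ be the values of the gates of $G$, and put

$$\Phi(Z,\mathbf S)=1+\sum_{j:\ \omega_j\ne0}\big(\omega_j^2+\omega_j^{-2}\big).$$

This function is computed by a circuit of size $O(s_0)$.

We use the following case of quantifier elimination [13, Theorem 14.16]. If a subset of $\mathbb E^{r+2}$ is defined by sign conditions on real polynomials of degree at most $D\ge2$, then its projection onto two coordinates is a finite Boolean combination of sign conditions on polynomials of degree $D^{O(r)}$.

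**Lemma 2.** *There is a power of two $\beta=2^{O(s_0^2)}$, depending only on $s_0$, with the following property. For each $\mathbf S$ with $|I|=d$ there is a number $\gamma(\mathbf S)\ge1$ such that*

$$|\det Z_I|^{-1}\le\gamma(\mathbf S)\,\Phi(Z,\mathbf S)^\beta\qquad\text{whenever }\det Z_I\ne0.\tag{2.3}$$

**Proof.** Fix $\mathbf S$. There are finitely many patterns, so it suffices to treat one pattern $\sigma$ that occurs with $\det Z_I\ne0$. Put

$$\Gamma_t=\{Z\mid Z\text{ has pattern }\sigma,\ \det Z_I\ne0,\ \Phi(Z,\mathbf S)\le t\}.$$

This set is bounded, because the entries of $Z$ are gates. It is also closed. Indeed, every nonzero gate has absolute value at least $t^{-1/2}$ on $\Gamma_t$. A limit point therefore satisfies (1.3), has pattern $\sigma$, and satisfies $\Phi\le t$. Its determinant is nonzero by Lemma 1.

Consequently the function

$$\psi(t)=\max_{Z\in\Gamma_t}|\det Z_I|^{-1}$$

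is finite and nondecreasing on the half-line where $\Gamma_t\ne\emptyset$. Consider the planar set

$$\Delta=\{(t,\tau)\mid\exists Z\in\Gamma_t:\ \tau^2(\det Z_I)^2\le1\}.$$

After denominators are cleared, its definition involves at most $s_0$ quantified variables and polynomials of degree $2^{O(s_0)}$. Thus $\Delta$ is described by finitely many nonzero polynomials of degree at most $\beta$, where $\beta=2^{O(s_0^2)}$ can be taken to be a power of two.

The point $(t,\psi(t))$ lies on the boundary of $\Delta$, so one of these polynomials vanishes there. Regard each of them as a polynomial in $\tau$. For large $t$, its leading coefficient is bounded away from zero and its other coefficients are $O(t^\beta)$. Cauchy's bound for the roots gives $\psi(t)=O(t^\beta)$. By monotonicity, there is a constant $\gamma$ such that $\psi(t)\le\gamma t^\beta$ for all $t\ge1$ with $\Gamma_t\ne\emptyset$. Setting $t=\Phi(Z,\mathbf S)$ yields (2.3). □

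The exponent $\beta$ is large, but raising to this power takes only $O(s_0^2)$ squarings.

## 3. The unconditional lower bound

A *test* is a circuit whose output is always 0 or 1; it *accepts* when the output is 1. We need two lemmas about tests, both based on known ideas. The first follows the derandomization of real machines in [14]. The second is the minimax argument used for hard-core distributions in [15].

**Lemma 3.** *Let $W$ be a random test, drawn from finitely many tests of size at most $s$ with the same inputs, and let $0<\varepsilon<1$. Among these tests there are $W_1,\dots,W_K$, with $K$ polynomial in $s/\varepsilon$, such that*

$$\Big|\frac1K\sum_{i=1}^KW_i(a)-\Pr[W(a)=1]\Big|\le\varepsilon\qquad\text{for every real input }a.$$

**Proof.** Any $p$ polynomials of degree at most $D\ge1$ in $r$ variables have at most $(22Dp)^r$ sign vectors [16]. By (1.3), the outputs of any $k$ of our tests are determined by the signs of $k2^{O(s)}$ polynomials of degree $2^{O(s)}$ in at most $s$ variables. These tests therefore produce at most $(k2^{O(s)})^s$ output vectors. This is less than $2^k$ when $k$ is a sufficiently large multiple of $s^2$.

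The sets $\{W\mid W(a)=1\}$ thus form a family of Vapnik–Chervonenkis dimension $O(s^2)$. For a family of dimension $r$, some sample of size polynomial in $r/\varepsilon$ approximates the probabilities of all its members to within $\varepsilon$ [17]. Such a sample is the required one. □

**Lemma 4.** *Let $F$ be a finite set of switches of the same order, let $s\ge1$, and let $0<\varepsilon<1$. At least one of the following holds.*

1. *A circuit of size polynomial in $s/\varepsilon$ decides, for every $S\in F$, whether $S$ is open.*
2. *There are distributions $\mu_0$ on the closed and $\mu_1$ on the open switches of $F$ such that every test $W$ of size at most $s$ satisfies*

$$\Big|\Pr_{S\sim\mu_1}[W(S)=1]-\Pr_{S\sim\mu_0}[W(S)=1]\Big|\le\varepsilon.\tag{3.1}$$

**Proof.** We may assume that $F$ contains switches of both kinds and that tests of size at most $s$ exist. Consider a zero-sum game in which one player chooses a closed $S_0\in F$ and an open $S_1\in F$. The other player chooses $W$, a test of size at most $s$ or the complement of one, and receives $W(S_1)-W(S_0)$. Tests have finitely many restrictions to $F$, so the game is finite.

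If its value is at most $\varepsilon$, the marginals of an optimal strategy of the first player satisfy (3.1). Otherwise there is a random test whose acceptance probability at every open switch of $F$ exceeds that at every closed one by more than $\varepsilon$. Apply Lemma 3 with accuracy $\varepsilon/3$. The resulting average is larger at every open switch of $F$ than at every closed one, and comparing it with a constant gives the first alternative. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. If some admissible auxiliary function of order $25n^2$ has a selector of size $T$, then at least one of the following holds.*

(a) *For every finite subset of $\Pi_n$, there is a circuit of size at most $T^C$ that finds a saddle point of each program in the subset.*

(b) *There is a minor bound of order $n$ and size at most $T^C$.*

**Proof.** Use the construction of Section 2 with $m=2n$, $d=n$, $l=10n$ and $N=25n^2$. Since inputs count towards the size, $T\ge N^2$, so every polynomial in $n$ and $T$ is bounded by a fixed power of $T$.

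For a constant $\gamma\ge1$, let $W_\gamma$ be the test with inputs $(Z,\tau,\mathbf S)$ that accepts when

$$\gamma\,\Phi(Z,\mathbf S)^\beta\ge\tau.$$

Its size $s=O(s_0^2)$ does not depend on $\gamma$. We apply Lemma 4 with this $s$ and with $\varepsilon=1/(2n)$.

*Suppose first that alternative 1 holds for every finite set of switches of order $10n$.* We reduce the solution of (1.2) to questions about switches. Go through the rows of $Bv\le h$ in turn, and replace a row by an equation whenever the system remains consistent. Let $J$ be the final set of replaced rows.

The final polyhedron is nonempty, and every row outside $J$ is strict at all its points. It is therefore both open and closed in the affine subspace $\{v\mid B_Jv=h_J\}$, and hence equals that subspace. Gaussian elimination now gives a saddle point.

Each of the $4n+1$ consistency questions involves at most $8n+2$ inequalities, so it is a question about a switch of order $10n$. Given a finite subset of $\Pi_n$, let $F$ consist of the switches that arise when the procedure is run on its members with correct answers. Answering the questions by the circuit for $F$ proves (a).

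*Suppose now that alternative 2 holds for some $F$.* Let $\gamma$ be the largest of the numbers $\gamma(\mathbf S)$ over the finitely many $\mathbf S\in F^{2n}$ with exactly $n$ closed switches. We may choose $\gamma$ at this late stage because (3.1) holds for tests with arbitrary constants.

Fix any real $Z$ and any $I$ with $|I|=n$ and $\det Z_I\ne0$, and put $\tau=|\det Z_I|^{-1}$. Draw the switches independently, taking $S_i$ from $\mu_0$ for $i\in I$ and from $\mu_1$ for $i\notin I$. By Lemma 2, $W_\gamma(Z,\tau,\mathbf S)=1$ with probability one.

We now use a hybrid argument, as in [18]. For the $n$ indices outside $I$, change the distribution of $S_i$ from $\mu_1$ to $\mu_0$, one index at a time. When $Z$, $\tau$ and the other switches are fixed, $W_\gamma$ is a test of size at most $s$ in $S_i$. By (3.1), each change lowers the acceptance probability by at most $\varepsilon$. Hence

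$$\Pr_{\mathbf S\sim\mu_0^{2n}}\Big[\gamma\,\Phi(Z,\mathbf S)^\beta\ge|\det Z_I|^{-1}\Big]\ge1-n\varepsilon=\frac12.\tag{3.2}$$

The distribution in (3.2) depends on neither $Z$ nor $I$. Regard $W_\gamma(\cdot,\cdot,\mathbf S)$, with $\mathbf S\sim\mu_0^{2n}$, as a random test in $(Z,\tau)$, and apply Lemma 3 with accuracy $1/4$. We obtain tuples $\mathbf S_1,\dots,\mathbf S_K$, with $K$ polynomial in $s$, such that for every $Z$ and $I$ as above at least one tuple satisfies the inequality inside (3.2). Therefore

$$\delta(Z)=\Big(\gamma\sum_{i=1}^K\Phi(Z,\mathbf S_i)^\beta\Big)^{-1}$$

is a minor bound of size polynomial in $T$. This proves (b). □

In (a) we may take all solvable programs whose entries are rational numbers of at most $L$ bits. The size of the circuit is then independent of $L$. To our knowledge, no polynomial bound of this kind is known for linear programming, even with precomputed constants.

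Apart from polynomial losses, the only gap between Theorems 1 and 2 is that the constants in (a) may depend on the finite set, whereas Theorem 1 needs one circuit for all data.

The two restrictions in Definition 1 are essential to the argument. If minimization is over $X$, as it is for the interior penalties of [1], then $f$ itself is exact. If continuity in the data is dropped, we may take the function equal to $\arctan f$ on $X$ and to 2 elsewhere. In both cases there is no parameter to choose.

## 4. Uniform selectors

A sequence of selectors, one for each order $n$, is *uniform* if the circuits can be written down in time polynomial in $n$ and their constants come from a fixed finite set. A polynomial-time rule for choosing $y$ gives such a sequence [12]. We now obtain from it a single algorithm for (1.1), at the price of an assumption.

Let $d\ge2$, and let $q$ be a power of two. Consider $dq\times d$ matrices whose rows are divided into $d$ groups of $q$. A *transversal* consists of one row index from each group, so there are $M=q^d$ transversals.

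A *normal* matrix has independent standard normal entries. A matrix *planted at* a transversal $I$ is obtained from a normal matrix by projecting the rows in $I$ onto the hyperplane orthogonal to an independent standard normal vector. It satisfies $\det Z_I=0$.

**Condition A.** For every $\kappa$ there is a $d$ such that the following holds for all sufficiently large $q$. If a test of size at most $q^\kappa$ accepts a normal matrix with probability zero, then it accepts a matrix planted at a uniformly random transversal with probability at most $1/2$.

Exhaustive search examines $q^d$ determinants, and Condition A asks only that the exponent cannot be made independent of $d$. The related worst-case problem of affine degeneracy requires $q^{\Omega(d)}$ steps of any algorithm that examines only signs of such determinants [19]. Condition A itself is unproved, and we do not derive it from a standard conjecture.

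The link with selectors is the following test, built from the circuit $G$ of Section 2. Fix switches $\mathbf S$ and a matrix $Z'$. Given $Z$, let $\sigma$ be the pattern of $(Z,\mathbf S)$. The test $W_{\mathbf S,Z'}$ accepts $Z$ if

$$Q_{\sigma,j}(Z,\mathbf S)=0\quad\text{and}\quad Q_{\sigma,j}(Z',\mathbf S)\ne0\qquad\text{for some }j.\tag{4.1}$$

It has size $O(s_0)$: run $G$ on $(Z,\mathbf S)$, and then run a second copy on $(Z',\mathbf S)$, taking the values of its sign gates from the first copy.

**Lemma 5.** *For all $\mathbf S$ and $Z'$, the matrices accepted by $W_{\mathbf S,Z'}$ form a set of measure zero. If $I=I(\mathbf S)$ has $d$ elements and $\det Z_I=0$, then $Z$ is accepted for almost every $Z'$.*

**Proof.** By (4.1), an accepted matrix is a zero of one of finitely many nonzero polynomials. This gives the first assertion.

For the second, suppose that every polynomial $Q_{\sigma,j}(\cdot,\mathbf S)$ that vanishes at $Z$ vanishes identically. By (1.3), the pattern is then constant near $Z$. But $Z$ is a limit of matrices whose minor on $I$ is nonzero, which contradicts Lemma 1. Thus some nonzero polynomial $Q_{\sigma,j}(\cdot,\mathbf S)$ vanishes at $Z$, and it is nonzero at almost every $Z'$. □

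This test lets us discard wrong guesses about which switches are closed. The idea of recovering a unique witness by excluding values of short functions of it comes from work on membership comparable sets, in particular [20]. The hashing estimate below is the one behind the leftover hash lemma [21].

**Theorem 3.** *Assume Condition A. If some sequence of admissible auxiliary functions, one of each order, has uniform selectors, then there is a randomized algorithm that finds a saddle point for every $\pi\in\Pi_n$ with probability one. It uses arithmetic operations, comparisons and draws of standard normal variables. It never returns a wrong answer, and its expected number of operations is polynomial in $n$.*

**Proof.** *Reduction to a binary string.* Split the unknowns of (1.2) into positive and negative parts and add slacks. This gives a consistent system $\bar Bv=h$, $v\ge0$, in $k=8n+1$ unknowns. Let the coordinates of $\rho\in\mathbb E^k$ be squares of independent normal variables. With probability one, $\langle\rho,v\rangle$ has a unique minimizer $v_*$ on this polyhedron, and $v_*$ is a vertex. Fix such a $\rho$.

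Let $u_*\in\{0,1\}^k$ be the indicator of the support of $v_*$. The corresponding columns of $\bar B$ are linearly independent, so $v_*$ can be recovered from $u_*$ by Gaussian elimination. It suffices to produce a list of polynomial length that contains $u_*$. We can then try each member and return a solution only after checking it.

*Construction of switches.* By linear programming duality, $u_*^i=1$ exactly when the homogeneous system

$$\begin{gathered}\bar Bv=\lambda h,\qquad v\ge0,\qquad\bar B^\top\eta\le\lambda\rho,\qquad\langle\rho,v\rangle\le\langle h,\eta\rangle,\\ \xi^1\le\lambda,\qquad\xi^1\le v^i\end{gathered}$$

has a solution with $\xi^1>0$. Each bit of $u_*$ is thus represented by an explicit switch of order $O(n)$.

Switches can be combined logically. By Farkas' lemma, the system $S^\top\eta=\xi^1e_1$, $\eta\ge0$, where $e_1$ is the first unit vector, is open exactly when $S$ is closed. Given two switches with separate unknowns $\xi_1,\xi_2$, introduce a new first unknown $\xi^1$. The constraints $\xi^1\le\xi_1^1$ and $\xi^1\le\xi_2^1$ give a switch that is open exactly when both are open. The constraint $\xi^1\le\xi_1^1+\xi_2^1$ gives one that is open exactly when at least one is open.

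A parity of at most $k$ bits, or its negation, has a formula of size $O(k^2)$ with negations only at the leaves. We can therefore write down a switch of order $O(n^3)$ for any affine function of $u_*$ over the two-element field $\mathbb F_2$.

Take $q\ge\max(k,d)$, and identify the transversals with $\mathbb F_2^{d\log_2q}$. Let $u_*^{(i)}$ be the first $i$ bits of $u_*$, and let $\varphi$ be any affine map from $\mathbb F_2^i$ to the transversals. The statement that a given row is not in $\varphi(u_*^{(i)})$ is a disjunction of $\log_2q$ affine conditions. Hence, without knowing $u_*$, we can construct $dq$ switches $\mathbf S$ of order $O(q^4)$ such that

$$I(\mathbf S)=\varphi\big(u_*^{(i)}\big).\tag{4.2}$$

The programs (2.1) then have order $O(dq^5)=O(q^6)$. The test (4.1) consequently has size at most $q^\kappa$, where $\kappa$ depends on the selectors but not on $d$. Choose $d$ for this $\kappa$ by Condition A. Let $q$ be the least power of two that is at least $k$, $d$ and the threshold in Condition A. Then $q=O(n)$, and $M=q^d$ is polynomial in $n$.

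*Pruning a list.* Suppose that a set $\mathcal L\subseteq\{0,1\}^i$ contains $u_*^{(i)}$ and has at least $16M$ elements. One round of pruning consists of three steps.

1. Choose a uniformly random affine map $\varphi$, and construct switches satisfying (4.2).
2. Draw a normal matrix $Z'$. For each transversal $I$, independently draw a matrix planted at $I$, and apply $W_{\mathbf S,Z'}$ to it.
3. Delete every $u\in\mathcal L$ for which the matrix planted at $\varphi(u)$ was rejected.

By Lemma 5, $u_*^{(i)}$ survives with probability one.

For fixed $\varphi$ and $Z'$, let $\alpha(I)$ be the probability that a matrix planted at $I$ is accepted. Lemma 5 and Condition A give $M^{-1}\sum_I\alpha(I)\le1/2$. Let $p(I)$ be the fraction of $\mathcal L$ mapped to $I$. The expected fraction that survives is

$$\sum_Ip(I)\alpha(I)\le\frac12+\sum_I\Big|p(I)-\frac1M\Big|.\tag{4.3}$$

The values of a random affine map are uniform and pairwise independent. Thus $p(I)$ has mean $1/M$ and variance at most $1/(M|\mathcal L|)$. The expectation of the last sum in (4.3) is at most $\sqrt{M/|\mathcal L|}\le1/4$. A round therefore leaves at most three quarters of the list in expectation.

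*The algorithm.* Start with the list consisting of the empty string. For $i=1,\dots,k$, extend every string in both ways, and then prune until fewer than $16M$ strings remain. Each stage begins with fewer than $32M$ strings. By Markov's inequality, it needs more than $j$ rounds with probability at most $2(3/4)^j$.

The expected total number of rounds is therefore at most $8k$, and each round takes polynomially many operations. The final list has fewer than $16M$ members and contains $u_*$ with probability one. □

By Theorems 1 and 3, under Condition A the problem of choosing an exact parameter in polynomial time is equivalent to Smale's ninth problem, apart from the use of random numbers.

Condition A also rules out minor bounds of polynomial size. Apply such a bound to a $dq\times d$ matrix $Z$, padded to a square matrix and completed by the unit matrix. If $\det Z_I=0$, the pattern cannot be constant near $Z$. Otherwise $\delta$ would be continuous and positive at $Z$, although nearby matrices have arbitrarily small nonzero minors. The construction (4.1) would then give tests that violate Condition A.

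Theorems 2 and 3 apply to other a priori estimates as well. A rule that bounds the norm of at least one solution of every consistent linear system gives a selector for $R_1$ when applied to (1.2). So does a rule that returns any finite lower bound on $f_*$ for every solvable program, since by duality the minimum of $\|w\|_\infty$ subject to (1.2) is the negative of the optimal value of a program of the form (1.1).

## Bibliography

1. YEVTUSHENKO YU.G. and ZHADAN V.G., Exact auxiliary functions in optimization problems, U.S.S.R. Comput. Maths. Math. Phys., 30, 1, 31–42, 1990.

2. EREMIN I.I., The "penalty" method in convex programming, Dokl. Akad. Nauk SSSR, 173, 4, 748–751, 1967.

3. ZANGWILL W.I., Non-linear programming via penalty functions, Manag. Sci., 13, 5, 344–358, 1967.

4. KHACHIYAN L., On the complexity of approximating extremal determinants in matrices, J. Complexity, 11, 138–153, 1995.

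5. TUNÇEL L., Approximating the complexity measure of Vavasis–Ye algorithm is NP-hard, Math. Progr., 86, 219–223, 1999.

6. KLEINERT T., LABBÉ M., PLEIN F. and SCHMIDT M., There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization, Oper. Res., 68, 6, 1716–1721, 2020.

7. BUCHHEIM C., Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations, arXiv:2307.06639, 2023.

8. FREUND R.M. and VERA J.R., On the complexity of computing estimates of condition measures of a conic linear system, Math. Oper. Res., 28, 4, 625–648, 2003.

9. PEÑA J., An easily computable upper bound on the Hoffman constant for homogeneous inequality systems, arXiv:2302.02193, 2023.

10. DEMMEL J., DIAMENT B. and MALAJOVICH G., On the complexity of computing error bounds, Found. Comput. Math., 1, 101–125, 2001.

11. SMALE S., Mathematical problems for the next century, Math. Intelligencer, 20, 2, 7–15, 1998.

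12. BLUM L., CUCKER F., SHUB M. and SMALE S., Complexity and Real Computation, Springer, New York, 1998.

13. BASU S., POLLACK R. and ROY M.-F., Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

14. CUCKER F., KARPINSKI M., KOIRAN P., LICKTEIG T. and WERTHER K., On real Turing machines that toss coins, in: Proc. 27th ACM Symposium on Theory of Computing, 335–342, 1995.

15. IMPAGLIAZZO R., Hard-core distributions for somewhat hard problems, in: Proc. 36th IEEE Symposium on Foundations of Computer Science, 538–545, 1995.

16. GOLDBERG P.W. and JERRUM M.R., Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning, 18, 131–148, 1995.

17. VAPNIK V.N. and CHERVONENKIS A.YA., On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl., 16, 2, 264–280, 1971.

18. GOLDWASSER S. and MICALI S., Probabilistic encryption, J. Comput. System Sci., 28, 2, 270–299, 1984.

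19. ERICKSON J. and SEIDEL R., Better lower bounds on detecting affine and spherical degeneracies, Discrete Comput. Geom., 13, 41–57, 1995.

20. SIVAKUMAR D., On membership comparable sets, J. Comput. System Sci., 59, 2, 270–280, 1999.

21. HÅSTAD J., IMPAGLIAZZO R., LEVIN L.A. and LUBY M., A pseudorandom generator from any one-way function, SIAM J. Comput., 28, 4, 1364–1396, 1999.
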